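# Smoothed Analysis of the ICP Algorithm with an Exact Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** Arthur and Vassilvitskii proved that the Iterative Closest Point (ICP) algorithm has polynomial smoothed complexity when both of its point sets are perturbed. Often, however, ICP aligns a noisy scan with an exact model. We show that this makes a superpolynomial difference. For $n\ge d^2$ points in $\mathbb R^d$, with inverse-polynomial noise on the scan alone, the smoothed number of iterations is $n^{\Theta(\sqrt d)}$. The lower bound holds from a fixed starting translation and for every small perturbation: ICP measures the noise, cancels it, and then runs a long counter. If the model points are well separated, the answer becomes $n^{\Theta(d^{1/3})}$. In contrast, noise on the model alone gives a polynomial bound.

## 1. Introduction

Which part of an input has to be noisy for a smoothed analysis to apply? Spielman and Teng [8] explain the speed of an algorithm by showing that a small random perturbation destroys its bad instances. Measurement error is the usual reason to expect such a perturbation. That reason covers only the part of the input that was measured.

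The question is especially concrete for the Iterative Closest Point (ICP) algorithm, whose input has two parts of different origin. We show that noise in one part makes ICP polynomial and noise in the other does not. In the second case we determine the exponent up to a constant factor.

### 1.1. ICP with an exact model

ICP was introduced by Besl and McKay [4] to align a *scan* $\mathcal A$ with a *model* $\mathcal B$. It alternately matches every scan point to its nearest model point and moves the scan to fit this matching. As in [2, 5], we allow only translations.

The upper bound of Ezra, Sharir and Efrat [5] and the lower bound of Arthur and Vassilvitskii [2] show that ICP needs $n^{\Theta(d)}$ iterations in the worst case on $n\ge d^2$ points in $\mathbb R^d$. Arthur and Vassilvitskii also prove a polynomial smoothed bound. Their proof has two cases. Iterations that rematch many points are handled with the noise in $\mathcal A$, and iterations that rematch few points with the noise in $\mathcal B$. But when a manufactured part is compared with its design, $\mathcal B$ has no noise. We know of no earlier analysis of this situation.

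Our first result is that the bad instances can then contain a whole ball of scans.

**Theorem 1.1 (Exact model, lower bound).** *There is a constant $\kappa$ such that the following holds for $d\ge\kappa$ and $n\ge16d$. There are sets $\bar{\mathcal A},\mathcal B$ in the unit ball of $\mathbb R^d$, with at most $n$ points in total, such that if $\mathcal A$ is obtained by moving each point of $\bar{\mathcal A}$ by at most $n^{-\kappa}$, then ICP on $(\mathcal A,\mathcal B)$ with starting translation $0$ takes $(n/d)^{\Omega(\sqrt d)}$ iterations.*

For $n=16d$ the bound is $2^{\Omega(\sqrt n)}$. Call a set *$\sigma$-perturbed* if it arises from points in the unit ball by adding independent Gaussian vectors with mean $0$ and covariance $\sigma^2I$, where $\sigma\le1$. For $\sigma=n^{-\kappa-1}$, Theorem 1.1 applies with probability $1-e^{-\Omega(n)}$.

The closest earlier construction we know is due to Michel and Scott [7], for 3-FLIP in Max-Cut. They also tune random quantities to exponential precision and then run a counter. In their construction the tuning moves are chosen by an adversary who knows the noise. ICP leaves no such choices, so here the instance has to do the tuning itself.

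The exponent $\sqrt d$ is optimal. Let $T(\mathcal A,\mathcal B)$ be the largest number of iterations over all starting translations.

**Theorem 1.2 (Exact model, upper bound).** *If $\mathcal A$ is $\sigma$-perturbed and $\mathcal B$ is any set in the unit ball, then $\mathbb E\,T(\mathcal A,\mathcal B)=O(d\,n^{10\sqrt d+13}/\sigma^2)$.*

The proof adapts a trade-off that Manthey and Röglin [6, Lemmas 5 and 8] used to bound $k$-means by a polynomial in $n^{\sqrt k}$ and $1/\sigma$. For $k$-means the square root was later removed [1]. Theorem 1.1 shows that here it cannot be.

### 1.2. Separated and perturbed models

The model in Theorem 1.1 has points that are extremely close together. Call $\mathcal B$ *$\delta$-separated* if its points are at least $\delta$ apart, where $\delta\le1$. Separation lowers the exponent but does not give a polynomial bound.

**Theorem 1.3 (Separated model).**

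*(a) If $\mathcal A$ is $\sigma$-perturbed and $\mathcal B$ is a $\delta$-separated set in the unit ball, then $\mathbb E\,T(\mathcal A,\mathcal B)\le(n/\delta)^{O(d^{1/3})}\sigma^{-4}$.*

*(b) For $d\ge\kappa$ and $n\ge16d$, there are sets $\bar{\mathcal A},\mathcal B$ in the unit ball, with at most $n$ points in total, such that $\mathcal B$ is $n^{-\kappa}$-separated and $T(\mathcal A,\mathcal B)\ge(n/d)^{\Omega(d^{1/3})}$ whenever $\mathcal A$ is obtained by moving each point of $\bar{\mathcal A}$ by at most $n^{-\kappa}$.*

Finally, the noise in the scan is not needed for a polynomial bound.

**Theorem 1.4 (Perturbed model).** *If $\mathcal B$ is $\sigma$-perturbed and $\mathcal A$ is any set in the unit ball, then $\mathbb E\,T(\mathcal A,\mathcal B)$ is polynomial in $n$, $d$ and $1/\sigma$.*

For large $d$, $n\ge d^2$ and $\sigma=\delta=n^{-\kappa-1}$, the results compare as follows.

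| Perturbed sets | Largest expected number of iterations |
|---|---|
| Neither [2, 5] | $n^{\Theta(d)}$ |
| Scan only | $n^{\Theta(d^{1/2})}$ |
| Scan only, separated model | $n^{\Theta(d^{1/3})}$ |
| Model only | $n^{O(1)}$ |
| Both [2] | $n^{O(1)}$ |

## 2. Preliminaries

Let $m=|\mathcal A|$ and $n\ge|\mathcal A|+|\mathcal B|$. From a starting translation $x_0$, ICP repeats two steps.

1. For each $a\in\mathcal A$, let $\nu_t(a)$ be the point of $\mathcal B$ nearest to $a+x_t$. Ties are broken by a fixed order on $\mathcal B$.
2. Set $x_{t+1}=\frac1m\sum_a(\nu_t(a)-a)$.

It stops when $x_{t+1}=x_t$, and we regard the sequence as constant from then on. We call $\nu_t$ a *matching*. A translation is *attained* if it equals $x_1$ for some $x_0$.

The potential $\phi(x)=\sum_a\min_b\|a+x-b\|^2$ satisfies
$$\phi(x_t)-\phi(x_{t+1})\ge m\|x_{t+1}-x_t\|^2, \tag{1}$$
because $x_{t+1}$ is the mean of the vectors $\nu_t(a)-a$. Hence no translation repeats before ICP stops.

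**Lemma 2.1** (cf. [5])**.** *At most $n^{3d}$ matchings arise as the translation ranges over $\mathbb R^d$. Hence $T(\mathcal A,\mathcal B)\le n^{3d}+1$.*

*Proof.* The matching is determined by the signs of $H\le mn^2/2$ affine functions of the translation. There are at most $\sum_{i\le d}2^i\binom Hi\le(2H+1)^d\le n^{3d}$ sign patterns. □

In bounding $\mathbb E\,T$ we may therefore ignore events of probability $O(n^{-3d})$. Let $R=5\sqrt{dn}$. A standard Gaussian vector has norm above $\sqrt d+t$ with probability at most $e^{-t^2/2}$. So, outside an event of probability $n^{-3d}$, all points have norm at most $R$. All attained translations then have norm at most $2R$.

**Definition 2.1.** An *$\epsilon$-stall of length $W$* is a sequence of distinct translations $x_t,\dots,x_{t+W}$ in a run of ICP, with $t\ge1$, all within $\epsilon$ of $x_t$. Its *matchings* are $\nu_t,\dots,\nu_{t+W-1}$, which are necessarily distinct.

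**Lemma 2.2.** *If all points have norm at most $R$ and no run has an $\epsilon$-stall of length $W$, where $\epsilon\le1$, then $T(\mathcal A,\mathcal B)=O((WR/\epsilon)^2)$.*

*Proof.* We have $\phi(x_1)\le\sum_a\|a-\nu_0(a)\|^2\le4mR^2$. By (1) and Cauchy–Schwarz, each later block of $W$ nonzero moves lowers $\phi$ by at least $m\epsilon^2/W$. □

## 3. Lower bounds for an exact model

In this section we prove Theorems 1.1 and 1.3(b). We work at a scale where perturbations have norm at most $1/8$, and shrink the instance at the end.

### 3.1. Lower-bound preliminaries

**Machines.** A *machine* has $m-1$ *units*. A unit is a finite set of vectors $v\in\mathbb R^{d-1}$, its *options*, each with a real cost. Unit $i$ also has an *offset* $\eta_i$ with $\|\eta_i\|\le1/4$, which is unknown when the machine is designed. In state $y$, its option $v$ has *score*
$$\langle y+\eta_i,v\rangle-\operatorname{cost}(v).$$
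In one *round*, every unit picks an option whose score is within $1$ of its best score. The new state is the sum of the picks.

**Plain units.** Some units are designated *plain*. They have $\operatorname{cost}(v)=\frac m2\|v\|^2$ and always pick an option of exactly the best score.

The next lemma combines the regions of [2] with the standard representation of a power diagram as a slice of a Voronoi diagram (see [3]).

**Lemma 3.1.** *Suppose all option norms and absolute costs are at most $V\ge m$. There are sets $\bar{\mathcal A},\mathcal B\subset\mathbb R^d$ in a ball of radius $V^{O(1)}$, where $|\bar{\mathcal A}|=m$ and $|\mathcal B|$ is one more than the number of options, with the following property.*

*Move the scan points by vectors $\xi_i$ of norm at most $1/8$, with mean $\bar\xi$. Start ICP at an $x_0$ of norm at most $2mV$ with last coordinate in $[-1,1]$. Then, with last coordinates deleted, the vectors $x_t+\bar\xi$ form a run of the machine with offsets $\xi_i-\bar\xi$.*

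*If the options within each unit are at least $1$ apart, so are the points of $\mathcal B$.*

*Proof.* Let $Z=4m^2V^2$, and place points $o_1,\dots,o_m$ on a line at spacing $10mZ$. For an option $v$, let
$$h(v)=\big(m\operatorname{cost}(v)-\tfrac12m^2\|v\|^2\big)/Z.$$
Then $|h(v)|\le1/4$, and $h=0$ on plain units. Unit $i$ gives the scan point $o_i-(0,Z)$ and the model points $o_i+(mv,h(v))$. Add the scan point $o_m+(0,(m-1)Z)$ and the model point $o_m$. The claims on size and separation are immediate.

If $\|x_t\|\le2mV$, the $i$th translated scan point and the $i$th group of model points lie within $mZ$ of $o_i$. So each scan point is matched within its own group. The multiples of $Z$ cancel in Step 2, giving
$$x_{t+1}=\Big(\sum v_i,\ \tfrac1m\sum h(v_i)\Big)-\bar\xi,$$
where the $v_i$ are the matched options. Thus $x_{t+1}$ again satisfies the conditions on $x_0$.

Relative to $o_i$, the translated scan point is $(y+\eta_i,\,\zeta-Z)$, where $y$ is the state and $|\zeta|\le9/8$. Its nearest model point maximizes
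$$m\big(\langle y+\eta_i,v\rangle-\operatorname{cost}(v)\big)+\zeta h(v)-\tfrac12h(v)^2.$$
The last two terms total less than $1/2$ in absolute value, and they vanish for plain units. □

### 3.2. Building blocks

Fix integers $r\ge1$ and $N\ge2$, and let $M=3N$.

#### 3.2.1. The Odometer

The Odometer is a counter in which each level repeatedly resets the next, as in [2] and [9]. What matters here is that each level has many positions but only a constant number of coordinates.

There are $r$ *wheels*, with positions $s_j\in\{0,\dots,M\}$. Let $\rho(s)=1$ if $3$ divides $s$, and $\rho(s)=0$ otherwise. Let $\psi(0)=0$, $\psi(M)=1$, and $\psi(s)=2$ otherwise. By convention, $\rho(s_0)=\psi(s_{r+1})=0$. In one *tick*, all wheels are updated simultaneously.

1. If $\rho(s_{j-1})=1$, wheel $j$ is *reset* to $0$.
2. Otherwise, it stays in place if $s_j=M$, or if $s_j\equiv2\pmod3$ and $\psi(s_{j+1})=2$.
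3. In all other cases it advances by one.

**Lemma 3.2.** *From the all-zero position, wheel $1$ reaches $M$, and this takes at least $N^r$ ticks.*

*Proof.* Let $T_r=M$ and $T_j=N(T_{j+1}+2)$. We show by downward induction that, if it is not reset, wheel $j$ goes from $0$ to $M$ in exactly $T_j$ ticks, wherever the later wheels start. This is clear for $j=r$.

Suppose wheel $j<r$ is at $3i<M$. After one tick, $(s_j,s_{j+1})=(3i+1,0)$. After two, it is $(3i+2,1)$. Wheel $j$ now waits until wheel $j+1$ reaches $M$, and then advances. So it takes $T_{j+1}+2$ ticks to reach $3i+3$. □

We next express a tick in terms of scores. Let $\lambda=1/(40M^2)$ and $\lambda_j=\lambda^{j+1}/m^2$. Define
$$f(s)=(3s,\psi(s),\rho(s),0),\qquad w(0)=0,\qquad w(s+1)=w(s)+\langle f(s),f(s+1)-f(s)\rangle-\tfrac34\lambda.$$
Then $\|f(s)\|\le4M$ and $|w(s)|\le M(9M+6)\le10M^2$.

Choose a basis of $\mathbb R^{4r}$ consisting of unit vectors $u_{j,1},\dots,u_{j,4}$ for $j\le r$, pairwise orthogonal except that $\langle u_{j,3},u_{j+1,2}\rangle=-\frac12$. Let $U_j$ be the matrix with columns $u_{j,1},\dots,u_{j,4}$. We encode the wheel positions by
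$$Y=\sum_j\lambda_jU_jf(s_j).$$

**Lemma 3.3.** *The function $S_j(s)=\langle Y,\lambda_jU_jf(s)\rangle-\lambda_j^2w(s)$ is maximized at the position of wheel $j$ after the next tick. Every other value is smaller by at least $\lambda\lambda_j^2/4$.*

*Proof.* Expanding the inner product gives
$$S_j(s)/\lambda_j^2=G(s)-\tfrac1{2\lambda}\rho(s_{j-1})\psi(s),\qquad G(s)=\langle f(s_j),f(s)\rangle-w(s)-\tfrac\lambda2\psi(s_{j+1})\rho(s).$$
The increment $G(s+1)-G(s)$ equals
$$\langle f(s_j)-f(s),f(s+1)-f(s)\rangle+\Big[\tfrac34\lambda-\tfrac\lambda2\psi(s_{j+1})\big(\rho(s+1)-\rho(s)\big)\Big].$$
The inner product is within $5$ of $9(s_j-s)$. So the increment exceeds $1$ for $s<s_j$ and is below $-1$ for $s>s_j$. At $s=s_j$ only the bracket remains. It equals $-\lambda/4$ if $s_j\equiv2\pmod 3$ and $\psi(s_{j+1})=2$, and is at least $\lambda/4$ otherwise. This proves the lemma when $\rho(s_{j-1})=0$.

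If $\rho(s_{j-1})=1$, every $s\ne0$ is penalized by at least $20M^2$, whereas $G$ varies by at most $M(9M+6)\le10M^2$. □

#### 3.2.2. The Register

Our machines have a *working space*, and further axes orthogonal to it. We write $y'$ for the projection of the state $y$ onto the working space.

A Register stores one digit in base $N$. It has its own axis $e$, a *weight* $u$ in the working space, and a parameter $\Gamma\ge10$. Its options are $q(\Gamma e+u)$ for $q\in\{0,\dots,N-1\}$, with cost $\Gamma^2q^2/2$.

**Lemma 3.4.** *Suppose $|\langle y,e\rangle-\Gamma q_0|\le1$ for a digit $q_0$, and $\|u\|(\|y'\|+1)\le\Gamma^2/4$. Then the Register picks $q_0$.*

*Proof.* Up to a constant, the score of $q$ is $-\frac12\Gamma^2(q-q_0)^2+qE$, where $E$ does not depend on $q$ and $|E|\le2\Gamma+\Gamma^2/4<\Gamma^2/2-1$. □

So a Register keeps its digit, and increases it by one if another unit contributes $\Gamma e$ for one round. Its contribution to the working space is exactly $qu$, however small $u$ is compared with the noise. This is where we use the exactness of the model.

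### 3.3. $(n/d)^{\Omega(\sqrt d)}$ lower bound

#### 3.3.1. Calibration overview

The offsets are far larger than the margins in Lemma 3.3. However, if each wheel is a single unit, only $4r$ coordinates of the offsets matter. Each must be cancelled to $O(r)$ digits, so $O(r^2)$ Registers suffice. A Controller finds the digits by repeated comparisons, as an analog-to-digital converter does. The dimension is then $O(r^2)$, and the Odometer runs for at least $N^r$ ticks.

The working space is $\mathbb R^{4r}$. A *channel* is a pair $c=(j,i)$ with $j\le r$ and $i\le4$. Let $(u_c^*)$ be the basis dual to $(u_c)$. Inverting the $2\times2$ blocks of the Gram matrix shows that $\sum_{c'}|\langle u_c^*,u_{c'}^*\rangle|\le2$. Put $u^+=\sum_cu_c$ and $u^*=\sum_cu_c^*$, and set
$$L=64r,\quad m=r+4rL+2,\quad K=200m^2N,\quad \Gamma=K^2,\quad P=K^3.$$
Since $1/\lambda=360N^2\le N^{11}$ and $m^2\le2^{20r}$, we have
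$$N^{-L}\le\lambda^{r+3}/m^2=\lambda^2\lambda_r. \tag{2}$$

For each channel $c$ and each $\ell\in\{1,\dots,L\}$ there is a Register with axis $e_{c,\ell}$, weight $-N^{-\ell}u_c^*$ and digit $q_{c,\ell}$. Together the Registers contribute $-\sum_c\hat\theta_cu_c^*$ to the working space, where $\hat\theta_c=\sum_\ell q_{c,\ell}N^{-\ell}$. The goal is to make $\hat\theta_c$ approximate
$$\theta_c=\tfrac12+\langle\eta_j,u_c\rangle\in[\tfrac14,\tfrac34],$$
where $\eta_j$ is the offset of the wheel to which $c$ belongs.

#### 3.3.2. The wheels

Wheel $j$ is a plain unit. It has sixteen *corners* $U_jp$ with $p\in\{\pm P\}^4$, which are used for comparisons. It also has a *fine option* $U_jg_j(s)$ for each position $s$, where
$$g_j(s)=\lambda_jf(s)+(0,0,0,\chi_j(s)),\qquad \chi_j(s)=\lambda_j^2\big(\tfrac m2\|f(s)\|^2-w(s)\big).$$
Note that $|\chi_j(s)|\le m\lambda_j^2/(2\lambda)$ and $\|g_j(s)\|\le5M\lambda_j<1$.

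The wheel's *reading* is $z=U_j^{\top}(y+\eta_j)$, and we index its coordinates by channels. The option $U_jp$ has score $\langle z,p\rangle-\frac m2\|p\|^2$.

**Lemma 3.5.**

*(a) If three coordinates of $z$ are at least $2mP$ and all are at most $6mP$ in absolute value, the wheel picks a corner whose signs agree with the nonzero coordinates of $z$.*

*(b) If $z=U_j^{\top}Y+(0,0,0,1+\chi_j(s_j))+\Delta$ with $\|\Delta\|\le2N^{-L}$, the wheel picks the fine option for its position after the next tick.*

*Proof.* In (a), the best corner scores at least $4mP^2$, and a fine option scores at most $\|z\|\le12mP$.

In (b) we have $\|z\|\le2$. Corners score at most $4P-2mP^2$ and fine options at least $-2-m$, so a fine option is picked. The score of position $s$ is
$$S_j(s)+\chi_j(s_j)\chi_j(s)-\tfrac m2\chi_j(s)^2+\langle\Delta,g_j(s)\rangle.$$
The two middle terms total at most $m^3\lambda_j^4/(4\lambda^2)\le\lambda^2\lambda_j^2$ in absolute value. By (2), the last is at most $10M\lambda^2\lambda_j^2$ in absolute value. Since $11M\lambda<1/8$, the error is less than half the margin in Lemma 3.3. □

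#### 3.3.3. The Controller

The Controller is one unit that executes a fixed list of steps. It has a clock axis $e_0$. Step $t$ is represented by an option $K^5te_0+\mu$ with cost $K^{10}(t-1)^2/2$, where $\mu$ is the step's *message*. A *test* of $(c,\ell)$ consists of four steps.

| Step | Message |
|---|---|
| Park | $4mPu^*$ |
| Ask | $-Pu^++4mP(u^*-u_c^*)+(\frac12-N^{-\ell})u_c^*$ |
| Wait | $-Pu^+$ |
| Answer | No: $0$. Yes: $Pu_c^*+\Gamma e_{c,\ell}$. |

An Answer step has two options, and the cost of Yes is reduced by $P^2$.

For each channel $c$, and for $\ell=1,\dots,L$ in this order, the list contains $N-1$ tests of $(c,\ell)$. Let $H=\frac12u^*+\sum_ju_{j,4}$. The list ends with three more steps:

- *Park*, as above;
- *Launch*, with message $H-Pu^++\sum_jU_jg_j(0)$;
- *Hold*, with message $H$.

There are at most $4mN\le K$ steps. From now on, the machine starts in a state of norm at most $1/8$.

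Whatever the units pick, $\|y'\|\le12m^2P\le K^4/30$. So the norm condition of Lemma 3.4 always holds. Also, every message has norm at most $K^4$, and so does the part of $y+\eta$ orthogonal to $e_0$, for every offset $\eta$.

**Lemma 3.6.** *The Controller executes step $t$ in round $t$. After the end of the list it repeats Hold.*

*Proof.* Suppose the clock coordinate is within $1$ of $K^5(t-1)$. Up to a constant, an option of step $t'$ scores $-\frac12K^{10}(t'-t)^2$, with an error of at most $2K^8$. So the Controller picks the available step closest to $t$. The lemma follows by induction. □

**Lemma 3.7.** *A test of $(c,\ell)$ answers Yes if $\theta_c-\hat\theta_c>N^{-\ell}$, and No if $\theta_c-\hat\theta_c<N^{-\ell}$.*

*Proof.* Any increment from the preceding test takes effect in the Park round, and the digits then stay fixed through the Answer round.

The wheels contribute at most $3P/2$ in absolute value to any coordinate of a reading. So after Park, all these coordinates are within $3P/2+2$ of $4mP$. By Lemma 3.5(a), every wheel picks its all-positive corner in the Ask round. These corners sum to $Pu^+$. Hence after Ask,
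$$z_c=\theta_c-\hat\theta_c-N^{-\ell},$$
and all other coordinates of the readings are within $2$ of $4mP$.

Apply Lemma 3.5(a) again. In the Wait round, the wheels and the message together contribute $0$ if $z_c>0$, and $-2Pu_c$ if $z_c<0$. The score of Yes minus that of No is then
$$P^2+\langle y+\eta,\ Pu_c^*+\Gamma e_{c,\ell}\rangle,$$
where $\eta$ is the Controller's offset. This is within $3P+\Gamma^2N<P^2-1$ of $P^2$ in the first case, and of $-P^2$ in the second. □

#### 3.3.4. Putting it together

*Proof of Theorem 1.1.* By Lemma 3.4, all digits start at $0$, and $q_{c,\ell}$ counts the Yes answers among the $N-1$ tests of $(c,\ell)$.

Suppose $0\le\theta_c-\hat\theta_c\le N^{1-\ell}$ before these tests, as is true for $\ell=1$. By Lemma 3.7 the difference stays nonnegative. It ends at most $N^{-\ell}$, either because some test answers No or because all $N-1$ answer Yes. So after all tests, $0\le\theta_c-\hat\theta_c\le N^{-L}$ for every $c$.

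In the Launch round the wheels pick their all-positive corners. After that round,
$$y'=H+\sum_jU_jg_j(s_j)-\sum_c\hat\theta_cu_c^* \tag{3}$$
with all $s_j=0$. Whenever (3) holds, every reading has the form in Lemma 3.5(b), with $\Delta_c=\theta_c-\hat\theta_c$. So the next round performs one tick and preserves (3). By Lemma 3.2, the state is still changing after $N^r$ rounds.

Now apply Lemma 3.1 with $V=K^{12}$ and $x_0=0$. The instance needs $4r+4rL+2\le262r^2$ dimensions and has at most $2000r^2N$ points. Take $r=\lfloor\sqrt{d/262}\rfloor$ and $N=\lfloor n/(8d)\rfloor$, leaving any extra dimensions unused. Then there are at most $n$ points, and $N^r\ge(n/d)^{r/5}$. The radius is $n^{O(1)}$, so scaling into the unit ball completes the proof. □

### 3.4. $(n/d)^{\Omega(d^{1/3})}$ lower bound for separated models

To separate the model, we replace each wheel by a *gang* of $O(r)$ units. The members make large moves in unison, and these moves cancel except for the small move of the wheel. Every member needs its own calibration, which raises the dimension to $O(r^3)$. The starting translation may now depend on the offsets, so no Controller is needed.

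*Proof of Theorem 1.3(b).* Let $L=Cr$ for a large integer constant $C$, and let $Q=5L$. Until $C$ is fixed below, implied constants do not depend on it.

**The gangs.** Fix a wheel $j$, which we mostly omit from the notation. For each $i\in\mathbb Z_Q$, enlarge the working space $\mathbb R^{4r}$ by a new axis $e_i$ and a new copy of $\mathbb R^5$, with isometric embedding $F_i$. For $p\in\mathbb R^5$ define
$$E_ip=(F_i-F_{i+1})p+\tfrac{\lambda_j}QU_j(p_1,p_2,p_3,0).$$
Let $g(s)=(3s,\psi(s),\rho(s),w(s),\omega(s))$, with $\omega(s)\ge0$ chosen so that
$$\|E_ig(s)\|^2=2\|g(s)\|^2+(\lambda_j/Q)^2\|f(s)\|^2=400M^4.$$
Then $\|g(s)\|\le15M^2$ and $\sum_iE_ig(s)=\lambda_jU_jf(s)$.

Let $\gamma_i$, for $i\in\mathbb Z_Q$, enumerate the five standard basis vectors of $\mathbb R^5$ multiplied by $QN^{-\ell}$, for $1\le\ell\le L$. Put $v_i=Je_i+(F_i-F_{i+1})\gamma_i/(2m)$, where $J\ge1$ is chosen below. Member $i$ is the plain unit with options
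$$E_ig(s)+qv_i,\qquad 0\le s\le M,\quad q\in\mathbb Z,\ |q|<N.$$
These options are at least $1$ apart. Since $E_i^{\top}v_i=\gamma_i/m$, their scores are, up to a constant,
$$\langle E_i^{\top}(y+\eta_i)-q\gamma_i,\ g(s)\rangle+q\langle y+\eta_i,v_i\rangle-\tfrac m2q^2\|v_i\|^2. \tag{4}$$

**The Registers.** For each axis of an orthonormal basis of the working space and each $\ell\le L$, add two Registers whose weights are $\pm XN^{-\ell}$ times that axis. They can supply any vector with coordinates in $(-X,X)$, with error at most $XN^{-L}$ per coordinate. We will take $X$ and $\Gamma$ to be $(LN)^{O(1)}$. The number of units is $O(rL^2)$.

**Cancelling the offsets.** Let $\beta_i=E_i^{\top}\eta_i+(0,0,0,\lambda_j^2/Q,0)$, so that $\|\beta_i\|<1$. Expanding the coordinates of $\frac1Q\sum_i\beta_i$ in base $N$ gives integers $|q_i|<N$ for which
$$\Delta=\tfrac1Q\sum_i(\beta_i-q_i\gamma_i)$$
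has all coordinates at most $N^{-L}$ in absolute value. The vectors $\Delta-\beta_i+q_i\gamma_i$ sum to zero and have norm at most $2Q$. So they can be written as $p_i-p_{i+1}$, with $p_i\in\mathbb R^5$ and $\|p_i\|\le2Q^2$.

Let $y^*$ be the sum of $F_ip_i+mJq_ie_i$ over all members of all gangs. Then for every member,
$$E_i^{\top}(y^*+\eta_i)-q_i\gamma_i=\Delta-(0,0,0,\lambda_j^2/Q,0). \tag{5}$$

**The run.** Suppose $y'=y^*+Y+\Delta'$ with $\|\Delta'\|\le1$. Up to a constant, (4) equals $-\frac m2J^2(q-q_i)^2$ with an error of $O(JN)+(LN)^{O(1)}$, where the second term does not involve $J$. So for a suitable $J=(LN)^{O(1)}$, member $i$ picks $q=q_i$. By (5), the part of its score that depends on $s$ is then
$$S_j(s)/Q+\langle\Delta+E_i^{\top}\Delta',g(s)\rangle. \tag{6}$$

Choose $X$ to exceed the absolute coordinates of $y^*-\sum q_iv_i$ for all possible offsets, where the sum is over all members of all gangs. Then choose $\Gamma$ so that the norm condition of Lemma 3.4 holds for every sum of picks. Start in the state where each member has picked $(s,q)=(0,q_i)$ and the Registers supply $y^*-\sum q_iv_i+\Delta'$, with $\|\Delta'\|\le(LN)^{O(1)}N^{-L}$. Then $y'=y^*+Y+\Delta'$, and the digits never change.

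The error term in (6) is at most $(LN)^{O(1)}N^{-L}$. By Lemma 3.3, the margin of $S_j/Q$ is at least $L^{-O(1)}N^{-O(r)}$. Fix $C$ so large that $\|\Delta'\|\le1$ and the error is below half the margin. Then all members of gang $j$ pick the next position of wheel $j$. Each round therefore performs one tick and preserves the form of $y'$.

The machine has dimension $O(r^3)$ and $O(r^3N^2)$ options, and the options of each unit are at least $1$ apart. Take $r=\Theta(d^{1/3})$ with a small enough constant, and $N=\lfloor\sqrt{n/d}\rfloor$. Apply Lemma 3.1 with $x_0=(y_0,0)-\bar\xi$, where $y_0$ is the starting state, and rescale. Lemma 3.2 gives the bound. □

## 4. Smoothed upper bounds for an exact model

In this section $\mathcal A$ is $\sigma$-perturbed and $\mathcal B$ is fixed. By Lemma 2.2, it is enough to rule out long stalls. We use one property of the normal distribution.

**Lemma 4.1.** *Let $X$ be Gaussian with covariance at least $s^2I$. Let $v_1,\dots,v_k$ be fixed vectors, with $v_i$ at distance $h_i>0$ from the span of its predecessors. For fixed reals $c_i$, the probability that $|\langle X,v_i\rangle-c_i|\le\epsilon h_i$ for all $i$ is at most $(\epsilon/s)^k$.*

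*Proof.* By conditioning on an independent summand, we may assume the covariance is $s^2I$. Reveal the coordinates of $X$ in the Gram–Schmidt basis of the $v_i$. Each must fall in an interval of length $2\epsilon$ determined by the earlier ones. □

### 4.1. Near-ties

Fix one scan point $a_0$. We leave it out of the next definition because ICP cancels any shift common to all scan points.

**Definition 4.1.** Consider a list of triples $(a_i,b_i,b_i')$ with $a_i\in\mathcal A\setminus\{a_0\}$ and $b_i,b_i'\in\mathcal B$. Let $h_i$ be the distance from $b_i'-b_i$ to the span of $\{b_j'-b_j: j<i,\ a_j=a_i\}$. It is a list of *$\epsilon$-ties at $x$* if, for every $i$, we have $h_i>0$ and
$$\big|\big\langle a_i+x-\tfrac12(b_i+b_i'),\ b_i'-b_i\big\rangle\big|\le\epsilon h_i.$$

An arbitrary translation can have $d$ exact ties. Following the idea of [6, Lemma 5], we obtain a better bound by considering only attained translations.

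**Proposition 4.2.** *Let $k\ge1$ and $\epsilon\le\sigma n^{-5-6d/k}$. With probability at least $1-n^{-3d}$, no attained translation has a list of $k$ $\epsilon$-ties.*

*Proof.* Fix one of the at most $n^{3k}$ lists. Let $S$ be the set of scan points in it, and condition on the scan points outside $S$. By Lemma 2.1, they determine a family of at most $n^{3d}n^k$ maps $\mathcal A\to\mathcal B$ that contains every matching.

Fix a map $\nu$ in this family, and let $x=\frac1m\sum_a(\nu(a)-a)$. The vector $(a+x)_{a\in S}$ is an affine function of $(a)_{a\in S}$. Its linear part is symmetric, and each eigenvalue is either $1$ or $1-|S|/m\ge1/m$. So the covariance is at least $(\sigma/n)^2I$. By Lemma 4.1, the list consists of $\epsilon$-ties at $x$ with probability at most $(n\epsilon/\sigma)^k$.

A union bound gives $n^{3d+5k}(\epsilon/\sigma)^k\le n^{-3d}$. □

### 4.2. Arbitrary models

**Proposition 4.3.** *If no attained translation has a list of $k$ $\epsilon$-ties, there is no $\epsilon$-stall of length $n^k$.*

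*Proof.* Consider a stall starting at $x_t$. If one of its matchings sends $a$ to $b'\ne\nu_t(a)$, then $a+x_t$ is within $\epsilon$ of the bisector of $\nu_t(a)$ and $b'$. One such triple for each such $a\ne a_0$ gives a list of $\epsilon$-ties at $x_t$. So at most $k$ scan points are ever rematched, counting $a_0$. The stall therefore has at most $|\mathcal B|^k<n^k$ matchings. □

*Proof of Theorem 1.2.* Take $k=\lceil\sqrt{6d}\rceil$ and $\epsilon=\sigma n^{-5-6d/k}$. By Propositions 4.2 and 4.3 and Lemma 2.2,
$$\mathbb E\,T=O\big(R^2n^{2k+10+12d/k}/\sigma^2\big)=O\big(d\,n^{10\sqrt d+13}/\sigma^2\big).\qquad\square$$

### 4.3. Separated models

In a separated model, a long stall needs many independent ways for large changes in the matching to cancel. Each of them imposes a linear constraint on the noise. To keep the union bound small, we use a variant of the maximum-volume argument in [2, Lemma 4.5].

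**Lemma 4.4.** *For every finite $\mathcal V\subset\mathbb R^d$ and $\tau>0$ there is a subset $\mathcal V'$ with two properties. Each element of $\mathcal V'$ is at distance at least $\tau$ from the span of the others. Each element of $\mathcal V$ is within $\tau$ of a combination of $\mathcal V'$ with coefficients in $[-1,1]$.*

*Proof.* Choose $\mathcal V'$ to maximize $\operatorname{vol}(\mathcal V')/\tau^{|\mathcal V'|}$, where $\operatorname{vol}$ is the volume of the spanned parallelepiped and $\operatorname{vol}(\emptyset)=1$. Deleting an element does not increase this ratio, which gives the first property. Adding an element does not increase it, so every $v\in\mathcal V$ is within $\tau$ of its projection $\sum_{u\in\mathcal V'}c_uu$. Exchanging $u$ for $v$ multiplies the volume by at least $|c_u|$, so $|c_u|\le1$. □

Set
$$r=\lceil d^{1/3}\rceil,\quad k=r^2,\quad \tau=\frac{\delta\sigma}{72R\,n^{6r+5}},\quad \epsilon=\frac{\tau^2}2,\quad W=\lceil(5n/\delta)^r\rceil.$$
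Call a scan *good* if its points have norm at most $R$ and no attained translation has a list of $k$ $\tau$-ties. Since $d/k\le r$, Proposition 4.2 shows that $\mathcal A$ is good with probability at least $1-2n^{-3d}$.

**Proposition 4.5.** *If $\mathcal B$ is $\delta$-separated, the probability that $\mathcal A$ is good and has an $\epsilon$-stall of length $W$ is at most $n^{-3k}$.*

*Proof.* Consider such a stall, starting at $x=x_t$. For $a\ne a_0$, let $\mathcal V_a$ be the set of vectors $\nu(a)-\nu_t(a)$, as $\nu$ ranges over the stall's matchings. Let $\mathcal V_a'$ be given by Lemma 4.4.

List the triples $(a,b,b')$ with $b=\nu_t(a)$ and $b'-b\in\mathcal V_a'$. For each of them, $a+x$ is within $\epsilon$ of the bisector of $b$ and $b'$, and $\|b'-b\|\le2$. Hence
$$\big|\big\langle a+x-\tfrac12(b+b'),\ b'-b\big\rangle\big|\le\tau^2. \tag{7}$$
So these triples are $\tau$-ties, and there are fewer than $k$ of them. Call their list the *signature* of the stall. There are at most $n^{3k}$ signatures. We show that each occurs with probability at most $n^{-6k}$.

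Fix a signature that can occur. Fix, deterministically, one good scan $\mathcal A^\circ$ together with a stall that has this signature and starts at $x^\circ$. Below, the sets $\mathcal V_a$ and all matchings refer to this fixed stall. We regard scans and matchings as vectors in $\mathbb R^{dm}$.

Let $\mathcal A$ be any good scan that has a stall with the same signature, starting at $x$. Put $z_a=(a+x)-(a^\circ+x^\circ)$, so that $\|z_a\|\le6R$. Subtracting the two instances of (7) gives $|\langle z_a,v\rangle|\le2\tau^2$ for $v\in\mathcal V_a'$. By Lemma 4.4,
$$|\langle z_a,v\rangle|\le2k\tau^2+6R\tau\le7R\tau\qquad\text{for all }v\in\mathcal V_a.$$

Let $\nu,\nu'$ be matchings of the fixed stall that agree at $a_0$. Then $|\sum_a\langle z_a,\nu(a)-\nu'(a)\rangle|\le14mR\tau$. The translations computed from $\nu$ and $\nu'$ both belong to the stall, so $\|\sum_a(\nu(a)-\nu'(a))\|\le2m\epsilon$. Since $\|x-x^\circ\|\le4R$, we can eliminate the translations and obtain
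$$|\langle\mathcal A-\mathcal A^\circ,\ \nu-\nu'\rangle|\le18mR\tau. \tag{8}$$

At least $W/n>(5n/\delta)^{r-1}$ of the matchings agree at $a_0$. They have norm at most $\sqrt m$ and are at least $\delta$ apart. They cannot all be within $\delta/4$ of an affine subspace of dimension less than $r$. Otherwise their projections would be $\delta/2$ apart, and comparing volumes would bound their number by $(1+4\sqrt m/\delta)^{r-1}$.

We can therefore choose $r+1$ of them, each after the first at distance more than $\delta/4$ from the affine hull of its predecessors. Apply (8) to their $r$ differences from the first. These vectors do not depend on $\mathcal A$. By Lemma 4.1, all $r$ inequalities hold with probability at most
$$\big(72mR\tau/(\delta\sigma)\big)^r\le n^{-6k}.\qquad\square$$

*Proof of Theorem 1.3(a).* By Proposition 4.3 and Lemma 2.2, every good scan has $T=O((n^kR/\tau)^2)$. We use this bound on the event in Proposition 4.5, and Lemma 2.2 on the remaining good scans. This gives
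$$\mathbb E\,T=O\big((WR/\epsilon)^2+n^{-3k}(n^kR/\tau)^2+1\big)\le(n/\delta)^{O(r)}\sigma^{-4}.\qquad\square$$

## 5. Perturbing only the model

Now $\mathcal A$ is fixed and $\mathcal B$ is $\sigma$-perturbed. We follow the two-case plan of [2], but divide the cases by the number of model points involved.

Suppose $x_t,x_{t+1},x_{t+2}$ is an $\epsilon$-stall. Write
$$m(x_{t+2}-x_{t+1})=\sum_a\big(\nu_{t+1}(a)-\nu_t(a)\big)=\sum_bc_bb,$$
where $c_b$ is the change in the number of scan points matched to $b$. Then $c$ is a nonzero integer vector with entries in $[-m,m]$, and $\|\sum_bc_bb\|\le2m\epsilon$.

### 5.1. Case 1: Few model points

This case is essentially [2, Proposition 4.3].

**Proposition 5.1.** *The probability of a stall as above in which $c$ has at most $4d$ nonzero entries is at most $(2n^9\epsilon/\sigma)^d$.*

*Proof.* There are at most $(2m|\mathcal B|+1)^{4d}\le n^{8d}$ such vectors. For each, $\sum c_bb$ is Gaussian with covariance at least $\sigma^2I$. By Lemma 4.1, its norm is at most $2m\epsilon$ with probability at most $(2n\epsilon/\sigma)^d$. □

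### 5.2. Case 2: Many model points

**Lemma 5.2.** *A Gaussian vector with covariance $\sigma^2I$ lies in a fixed spherical shell of thickness $8\epsilon$ with probability at most $7d^{3/2}\epsilon/\sigma$.*

*Proof.* Put the center of the shell at the origin, and cover the shell by the $d$ pieces on which $|p_i|\ge\|p\|/\sqrt d$. On piece $i$, the norm changes at rate at least $1/\sqrt d$ along the $i$th axis. So a line parallel to this axis meets the piece in at most two intervals, each of length at most $8\sqrt d\,\epsilon$. The total probability is at most $16d^{3/2}\epsilon/(\sqrt{2\pi}\sigma)$. □

**Proposition 5.3.** *For $\epsilon\le1$, the probability of a stall as above in which $\|x_t\|\le2R$ and $c$ has more than $4d$ nonzero entries is at most $(245Rd^3n^6\epsilon/\sigma^2)^d$.*

*Proof.* Form a graph on $\mathcal B$ with an edge $\{\nu_t(a),\nu_{t+1}(a)\}$ for each rematched point $a$. It has more than $4d$ non-isolated vertices, so a spanning forest has more than $2d$ edges. Traversing the forest, we obtain $2d$ triples $(a_i,b_i,b_i')$ such that $a_i$ is rematched between $b_i$ and $b_i'$, and $b_i'$ occurs in no earlier triple.

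Fix an $\epsilon$-net of the ball of radius $2R$, of size at most $(5R/\epsilon)^d$. Let $x$ be a net point within $\epsilon$ of $x_t$. The point $a_i+x$ is within $2\epsilon$ of the bisector of $b_i$ and $b_i'$, so
$$\big|\,\|a_i+x-b_i'\|-\|a_i+x-b_i\|\,\big|\le4\epsilon\qquad\text{for all }i.$$
Fix $x$ and the list of triples, and reveal the model points in order of appearance. Each $b_i'$ must fall in a shell of thickness $8\epsilon$ determined by the points before it. By Lemma 5.2 and a union bound, the probability is at most
$$(5R/\epsilon)^d\,n^{6d}\,(7d^{3/2}\epsilon/\sigma)^{2d}.\qquad\square$$

### 5.3. Smoothed complexity

*Proof of Theorem 1.4.* Take $\epsilon=\sigma^2/(245Rd^3n^{12})$. By Propositions 5.1 and 5.3, outside an event of probability $O(n^{-3d})$ there is no $\epsilon$-stall of length $2$. Lemma 2.2 gives $\mathbb E\,T=O(R^2/\epsilon^2)=O(d^8n^{26}/\sigma^4)$. □

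## 6. Discussion and open problems

The polynomial smoothed complexity of ICP comes from the noise in the model. Noise in the scan helps only because cancelling it takes memory, and an attained translation carries only $O(d\log n)$ bits. The exponents $\sqrt d$ and $d^{1/3}$ reflect how much counting this memory can support.

Our lower bounds concern high dimension and exact convergence. Their long runs consist of very small moves. By (1), an implementation that stops at an inverse-polynomial tolerance always takes polynomially many iterations.

Several questions remain. We have not optimized the constants in the exponents, and the polynomial in Theorem 1.4 is larger than the one known when both sets are perturbed. The starting translation in Theorem 1.3(b) depends on the perturbation, and we have not shown that a fixed one suffices there. Finally, our constructions tolerate noise of size $n^{-\kappa}$ only for a large constant $\kappa$. It would be interesting to know whether much larger noise on the scan makes ICP polynomial for every model.

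## References

[1] D. Arthur, B. Manthey, and H. Röglin. Smoothed analysis of the k-means method. *J. ACM*, 58(5), 2011.

[2] D. Arthur and S. Vassilvitskii. Worst-case and smoothed analysis of the ICP algorithm, with an application to the k-means method. In *FOCS*, 2006. Journal version in *SIAM J. Comput.*, 39(2), 2009. Numbering refers to the conference version.

[3] F. Aurenhammer. Power diagrams: properties, algorithms and applications. *SIAM J. Comput.*, 16(1):78–96, 1987.

[4] P. J. Besl and N. D. McKay. A method for registration of 3-D shapes. *IEEE Trans. Pattern Anal. Mach. Intell.*, 14(2):239–256, 1992.

[5] E. Ezra, M. Sharir, and A. Efrat. On the ICP algorithm. In *Symposium on Computational Geometry*, 2006.

[6] B. Manthey and H. Röglin. Improved smoothed analysis of the k-means method. In *SODA*, 2009. Numbering refers to arXiv:0809.1715.

[7] L. Michel and A. Scott. Superpolynomial smoothed complexity of 3-FLIP in Local Max-Cut. arXiv:2310.19594, 2024.

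[8] D. A. Spielman and S.-H. Teng. Smoothed analysis of algorithms: Why the simplex algorithm usually takes polynomial time. *J. ACM*, 51(3):385–463, 2004.

[9] A. Vattani. k-means requires exponentially many iterations even in the plane. *Discrete Comput. Geom.*, 45(4):596–616, 2011.
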